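# TRADING TASKS FOR EPISODES: MINIMAX MULTI-TASK REINFORCEMENT LEARNING IN LARGE STATE SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study multi-task Reinforcement Learning (RL) in which one hypothesis from a class $\mathcal G$ gives the optimal values of all tasks. Each task has Bellman errors of rank $d$, and the dynamics of different tasks are otherwise unrelated. We determine how many tasks, each played for $n$ episodes, are needed to act $\epsilon$-optimally in an unseen task. Up to logarithmic factors and powers of the horizon, the answer is

$$\frac{\log|\mathcal G|}{\epsilon}+\frac{d^2\log|\mathcal G|}{n(n-1)\,\epsilon^{j}},$$

with $j=3$ for Q-type Bellman rank and $j=4$ for Bilinear classes. We also determine the minimax regret in both frameworks. Our algorithm needs no knowledge of the features in the bilinear forms and no completeness assumption. Finally, we show that with $M$ tasks, $n\ge2$ and polylogarithmic rank, a function class for these features improves the minimax regret only if its log-cardinality is below $\sqrt{M\log|\mathcal G|}$.

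## 1 INTRODUCTION

An agent trained on many tasks should need little experience in each of them, and should act well in tasks it has never played. In realizable supervised learning, about $\log|\mathcal G|/\epsilon$ examples suffice for such generalization. In RL a task is an environment that has to be explored, so there are two resources: the number $M$ of tasks and the number $n$ of episodes per task.

Within a single task, exploration in large state spaces is tractable under low Bellman rank (Jiang et al., 2017) and, more generally, in Bilinear classes (Du et al., 2021). Anonymous (n.d.) extended Bilinear classes to $M$ tasks. That work assumes a shared rank-$k$ representation and realizable function classes for all features of the bilinear forms. Its algorithm collects a large batch from every task in every round, and it leaves transfer to an unseen task as an open direction.

This paper finds the optimal exchange rate between tasks and episodes. We keep only two assumptions: a common realizable hypothesis class, and low rank within each task. Our results are as follows.

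- **Transfer.** We prove matching upper and lower bounds on the risk in an unseen task (Theorem 5.1). The supervised task count $\log|\mathcal G|/\epsilon$ is reached at $n\approx d/\epsilon$ under Bellman rank, but only at $n\approx d/\epsilon^{3/2}$ in Bilinear classes.
- **Regret.** We determine the minimax regret over $T=Mn$ episodes (Theorem 5.2). At $n=2$ it grows as $T^{2/3}$ under Bellman rank and as $T^{3/4}$ in Bilinear classes. The two frameworks are therefore statistically different.
- **Feature classes.** We determine, up to a factor $\sqrt d$, what the feature classes of Anonymous (n.d.) are worth (Theorem 5.4).

**Notations** For a distribution $\mu$ on $\mathcal G$ and $u:\mathcal G\to\mathbb R$, write $\mu(u)=\mathbb E_{g\sim\mu}u(g)$ and $\|u\|^2=\mu(u^2)$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log T$.

**Roadmap** Sections 2 and 3 give the model, Section 4 the algorithms, and Section 5 the theorems. Section 6 explains the ideas. Complete proofs are in Appendices A–C.

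### 1.1 Related Work

**General function approximation in Reinforcement Learning** We use the Q-type Bellman rank of Jin et al. (2021). For a single task without completeness, Dong et al. (2020) obtain $\sqrt T$ regret under V-type rank. Foster et al. (2023) and Liu et al. (2025b) obtain $T^{3/4}$ and $T^{2/3}$ in on-policy Bilinear classes, using long batches from one environment. Those exponents are upper bounds for particular algorithms, whereas ours are minimax rates caused by short tasks. Liu et al. (2025a) obtain $\sqrt T$ regret for linear $Q^*/V^*$, where one factor of the bilinear form is known.

**Multi-task and contextual RL** Hu et al. (2021) and Lu et al. (2022) assume that a joint value class is nearly closed under the Bellman operators. Agarwal et al. (2023) study transfer between low-rank MDPs with common features. Contextual results such as Foster et al. (2021) and Levy et al. (2026) require a class containing the dynamics. The closest setting is that of Agarwal & Zhang (2022). They allow a context-dependent V-type factorization and obtain an $\epsilon^{-4}$ rate with one episode per context, assuming completeness. Aliakbarpour et al. (2024) study few samples per task in supervised learning.

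**Borrowed techniques** Optimistic exponential weights come from Zhang (2022) and Foster et al. (2023), and the trace inequality from Russo & Van Roy (2016). Multiplying two independent residuals goes back to Baird (1995), and Liu et al. (2025b) use such an estimator for average errors. Algorithm 2 adapts the loss estimator of Dani et al. (2007) and the variance bonus of Auer et al. (2002). Appendix C.4 is a soft-covering argument in the sense of Wyner (1975).

## 2 PRELIMINARIES

Task $m$ is an episodic MDP with horizon $H$ and a fixed initial state. Rewards are nonnegative and may be random, and the return $R$ of an episode is at most 1. We write $o_h=(s_h,a_h,r_h,s_{h+1})$.

The learner has a finite class $\mathcal G$ with $\log|\mathcal G|\le L$, where $L\ge1$. Each task comes with a description that specifies, for every $g\in\mathcal G$, functions $Q_{m,h,g}$ with values in $[0,1]$. Let $V_{m,h,g}=\max_aQ_{m,h,g}(\cdot,a)$ and $V_{m,H+1,g}=0$. Let $\pi_{m,g}$ be the greedy policy, with ties broken toward the smallest action. We write $V_m(g)$ for the initial value predicted by $g$, and $J_m(g)$ for the true value of $\pi_{m,g}$.

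**Assumption 2.1 (Realizability).** One $g^*\in\mathcal G$ gives the optimal Q-functions of all tasks.

There are $M$ tasks and $n$ episodes per task, with $T=Mn\ge2$. We consider two objectives.

- **Regret.** The tasks are arbitrary, fixed in advance, and played one after another. $\mathrm{Reg}$ is the expected sum of the suboptimalities of the $T$ policies played.
- **Risk.** The tasks are drawn independently from an unknown distribution. The learner plays at most $n$ episodes in each, in any order. It then receives the description of a fresh task and must name a policy for it without interaction. $\mathrm{Risk}$ is the expected suboptimality of that policy.

For a trajectory in task $m$, define

$$\delta_h(g)=Q_{m,h,g}(s_h,a_h)-r_h-V_{m,h+1,g}(s_{h+1}),\qquad \Gamma(g)=\sum_{h=1}^H\big[V_{m,h,g}(s_h)-Q_{m,h,g}(s_h,a_h)\big].$$

Thus $\Gamma(g)\in[0,H]$ is the loss that $g$ attributes to the actions taken. Telescoping gives

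$$\sum_{h=1}^H\delta_h(g)=V_m(g)-R-\Gamma(g).\tag{1}$$

## 3 MULTI-TASK BILINEAR CLASS

**Definition 3.1.** The tasks form a *Bilinear class of rank $d$* if there are known discrepancies $l_{m,h,f}(o_h,g)\in[-2,2]$ and unknown maps $W_{m,h},X_{m,h}:\mathcal G\to\mathbb R^d$ such that, for all $m,h,f,g$,

$$\mathcal E_{m,h}(f,g):=\mathbb E_{\pi_{m,f}}[l_{m,h,f}(o_h,g)]=\langle W_{m,h}(g)-W_{m,h}(g^*),X_{m,h}(f)\rangle,$$

$$\big|\mathbb E_{\pi_{m,f}}[\delta_h(f)]\big|\le|\mathcal E_{m,h}(f,f)|.$$

They have *Bellman rank $d$* if this holds with $l_{m,h,f}(o_h,g)=\delta_h(g)$.

For example, suppose each task is a linear MDP with its own $d$-dimensional features, and $g$ maps a task description to the weights of a linear Q-function. The Bellman rank is then at most $d$, however the transition measures vary. Pooling the tasks into one MDP gives only the rank bound $Md$.

**Remark 3.2.** Anonymous (n.d.) additionally assumes $W_{m,h}(g)=B_h(g)v_{m,h}(g)$ with $v_{m,h}(g)\in\mathbb R^k$, and gives the learner classes $\mathcal V,\mathcal B,\mathcal X$ containing $v,B,X$. That definition also allows a separate estimation policy at step $h$. Our Bilinear algorithms read only one step per episode, so they can use such a policy there. The risk bound is unchanged, and the regret bounds then apply to the sampled greedy policies.

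## 4 LEARNING IN MULTI-TASK BILINEAR CLASS

Algorithm 1 maintains a distribution $\mu$ on $\mathcal G$, initially uniform, and works in blocks of random length. Set

$$\iota=8\log(2T),\qquad \tau_t=\sqrt{\iota/t},\qquad \alpha_0=\frac1{2048\,\iota},\qquad \eta=\min\Big\{\sqrt{\tfrac{L}{DT}},\ \tfrac LT\big(\tfrac{nT}{D^2L}\big)^{1/j}\Big\}.$$

The remaining ingredients depend on the framework.

| | Bellman rank ($j=3$) | Bilinear class ($j=4$) |
|---|---|---|
| $D$ | $H^3d$ | $H^2d$ |
| statistic $l(g)$ | $H^{-1}\sum_{h'}\delta_{h'}(g)$ | $l_{m,h,f}(o_h,g)$ |
| bonus $b(g)$ | $\Gamma(g)$ in the block's first episode | $V_m(g)$ |
| $\widetilde u$, for $u:\mathcal G\to\mathbb R$ | $u-\mu(u)$ | $u$ |
| $\alpha$ | $\min\{\alpha_0,\sqrt{\eta K/(54\iota)}\}$ | $\min\{\alpha_0,(\eta^2DK)^{1/3}\}$ |

**Algorithm 1** (one block in task $m$, with a power of two $K$)

1. Independently draw $f\sim\mu$, a uniform $h\in[H]$, and $t\in\{1,2,4,\dots,K\}$. The value $K$ has probability $1/K$, and each $t<K$ has probability $1/(2t)$.
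2. Play $\pi_{m,f}$ for $2t$ episodes. Let $\hat e_1,\hat e_2$ be the averages of $l$ over the two halves. Let $Y_i$ be $\hat e_i$ clipped to $[-3\tau_t,3\tau_t]$.
3. Set $Z_1(g)=\frac18\mathbf 1\{|\hat e_1(g)|>\tau_t\}$ and $Z_2(g)=\mathbf 1\{t=K\}\,\alpha K\,Y_1(g)\widetilde Y_2(g)$.
4. Multiply $\mu$ by $\exp(\eta b-Z_1-Z_2)$ and normalize.

For regret, when $n'\ge2$ episodes remain in the current task, run a block with the largest $K$ such that $2K\le n'$. If one episode is left afterwards, play the same policy once more. The schedule for risk is in Appendix A.3.

The second algorithm uses a feature class and also works when $n=1$.

**Definition 4.1 (Feature class).** Each element $\psi$ of a finite class $\Psi$ specifies maps $\psi_{m,h}:\mathcal G\to\mathbb R^{d+1}$ and $\varsigma_{m,h}:\mathcal G\to\{\pm1\}$. The class is *valid* if, for some $\psi^*\in\Psi$, the matrices $A_{m,h}(f,g)=\varsigma^*_{m,h}(f)\mathcal E_{m,h}(f,g)$ have two properties:

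1. $V_m(f)-J_m(f)\le\sum_hA_{m,h}(f,f)$ for all $m,f$.
2. All rows, or all columns, of $A_{m,h}$ are linear combinations of the coordinates of $\psi^*_{m,h}$.

The classes of Remark 3.2 give a valid $\Psi$ indexed by $\mathcal V\times\mathcal B\times\mathcal X\times\mathcal G$: take $\psi=(W,1)$ and let $\varsigma$ be the sign of the predicted diagonal. Under Bellman rank we may take $\varsigma\equiv1$, so a class for either factor alone is enough.

**Algorithm 2** (one episode in task $m$; $\mu$ and a distribution $\nu$ on $\Psi$ start uniform; $\eta=\sqrt{(L+\log|\Psi|)/(H^2dT)}$)

1. Define $\Pi^\psi_h(f,g)=\varsigma_{m,h}(f)\,\psi_{m,h}(f)^\top\mu(\psi_{m,h}\psi_{m,h}^\top)^{+}\,\psi_{m,h}(g)$ and $\bar\Pi_h=\mathbb E_{\psi\sim\nu}\Pi_h^\psi$.
2. Draw $f\sim\mu$ and a uniform $h$, play $\pi_{m,f}$, and set $U(\psi,g)=\eta H\,\Pi_h^\psi(f,g)\,l_{m,h,f}(o_h,g)$.
3. Set $U_1(g)=\nu(U(\cdot,g))$ and $U_2(\psi)=\mu(U(\psi,\cdot))$. Set $b(g)=\min\{1,4\eta^2H^2\,\mathbb E_{f,h}\bar\Pi_h(f,g)^2\}$.
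4. With $[\cdot]$ denoting clipping to $[-1,1]$, multiply $\mu$ by $\exp(\eta V_m-[U_1]+b)$ and $\nu$ by $\exp([U_2])$. Normalize both.

## 5 MAIN THEORY

Throughout, $j=3$ under Bellman rank $d$ and $j=4$ in Bilinear classes of rank $d$. The lower bounds assume, for an absolute constant $C$,

$$H\ge2,\qquad d\ge C\log T,\qquad C\log T\le L\le M.\tag{2}$$

A lower bound means that there is a family of problems with these parameters such that every algorithm incurs the stated loss on some member. We read $1/(n-1)$ as $\infty$ when $n=1$.

**Theorem 5.1 (Transfer).** *Let*

$$\mathcal R=\min\Big\{1,\ \frac LM+\Big(\frac{d^2L}{Mn(n-1)}\Big)^{1/j}\Big\}.$$

*For $n\ge2$, Algorithm 1 achieves $\mathrm{Risk}=\widetilde O(H^2\mathcal R)$. Under (2), the minimax risk is $\widetilde\Omega(\mathcal R)$ for every $n\ge1$.*

Solving $\mathcal R=\epsilon$ for $M$ gives the formula in the abstract.

**Theorem 5.2 (Regret).** *Let*

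$$\mathcal R'=\min\Big\{T,\ \sqrt{dTL}+T\Big(\frac{d^2L}{T(n-1)}\Big)^{1/j}\Big\}.$$

*For $n\ge2$, Algorithm 1 achieves $\mathrm{Reg}=O(H^2\mathcal R'\log^2T)$. In the Bilinear case, $H^2$ can be replaced by $H$. Under (2), the minimax regret is $\widetilde\Omega(\mathcal R')$ for every $n\ge1$, even if the learner may interleave the tasks.*

For $n\ge2$, the second term is of order $(d^2LMT)^{1/3}$ under Bellman rank and $(d^2LMT^2)^{1/4}$ in Bilinear classes.

**Remark 5.3.** Anonymous (n.d.) scales values to $[0,H]$ and asks for total suboptimality $\epsilon$ over the $M$ given tasks. Theorem 5.3 of that work uses about

$$H^6M^2d\,\big(Mk+\log(|\mathcal X||\mathcal V||\mathcal B||\mathcal G|)\big)/\epsilon^2$$

trajectories. Suppose we return, for each task, the policy of a uniformly chosen episode. Theorem 5.2 then meets the same target in expectation with

$$\widetilde O\big(H^4M^2d\,(L+\sqrt{ML})/\epsilon^2\big)$$

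trajectories, without the feature classes or the rank-$k$ assumption. Conversely, for $L=\Theta(\log T)$ our lower bounds hold with $k=1$ and $B$ known. A shared low-rank representation therefore does not improve the dependence on $d$, $M$ or $n$ in that regime.

**Theorem 5.4 (Feature classes).** *Given a valid class with $\log|\Psi|\le\ell$, Algorithm 2 achieves $\mathrm{Reg}=O(H\sqrt{dT(L+\ell)})$ for every $n\ge1$. Under (2), the minimax regret in Bilinear classes with such a $\Psi$ is*

$$\widetilde\Omega\Big(\min\Big\{T,\ \sqrt{dTL}+\min\Big\{\sqrt{T\ell},\ T\Big(\frac{dL}{T(n-1)}\Big)^{1/4}\Big\}\Big\}\Big).$$

The better of our two algorithms is within a factor $\widetilde O(H\sqrt d)$ of this bound. For polylogarithmic $d$ and $H$ satisfying (2), and $n\ge2$, the minimax regret is therefore

$$\widetilde\Theta\Big(\sqrt{T\big(L+\min\{\ell,\sqrt{ML}\}\big)}\Big).$$

## 6 TECHNIQUE OVERVIEW

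**Errors must be squared within a task.** If a sampled hypothesis overestimates its own value by $\epsilon$, low rank forces the entries of $\mathcal E$ to have mean square about $\epsilon^2/d$ or more. Their signs can change from task to task, so averaging across tasks erases them. The product $Z_2$ estimates the square before the task ends. The threshold test $Z_1$, run at a random scale, handles the large entries.

**Bellman residuals have little relative noise.** By (1), the return $R$ cancels when residuals are centered across hypotheses. The remaining noise is $\Gamma(g)$, which is nonnegative and has mean of the order of the regret. One factor of the product thus has variance about $\epsilon$ instead of 1. This changes $\epsilon^{-4}$ into $\epsilon^{-3}$.

**The hard instances reveal information only through pairs.** Each hypothesis receives a fresh hidden sign in each task. An episode gives either a noisy hint about the signs, or a noisy test that depends on the sign of $g^*$. Identifying $g^*$ requires correlating two episodes of one task, which explains the factor $n(n-1)$.

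## 7 CONCLUSION

We have determined the minimax transfer risk and regret of multi-task RL when only optimal values are shared. The bounds hold in expectation, the dependence on $H$ is not optimized, and the algorithms enumerate $\mathcal G$. The factor $\sqrt d$ in Theorem 5.4 remains open, as does the optimal exponent for V-type Bellman rank.

## REFERENCES

A. Agarwal and T. Zhang. Non-linear reinforcement learning in large action spaces: Structural conditions and sample-efficiency of posterior sampling. *COLT*, 2022.

A. Agarwal, Y. Song, W. Sun, K. Wang, M. Wang, and X. Zhang. Provable benefits of representational transfer in reinforcement learning. *COLT*, 2023.

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

Anonymous. Provably efficient multi-task reinforcement learning in large state spaces. Manuscript, n.d.

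P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

V. Dani, T. Hayes, and S. Kakade. The price of bandit information for online optimization. *NeurIPS*, 2007.

K. Dong, J. Peng, Y. Wang, and Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. *COLT*, 2020.

S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. Foster, N. Golowich, J. Qian, A. Rakhlin, and A. Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. *NeurIPS*, 2023.

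J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

C. Jin, Q. Liu, and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.

O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation. arXiv:2602.13706, 2026.

H. Liu, C.-Y. Wei, and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025a.

H. Liu, C.-Y. Wei, and J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025b.

R. Lu, A. Zhao, S. Du, and G. Huang. Provable general function class representation learning in multitask bandits and MDPs. *NeurIPS*, 2022.

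D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.

## A UPPER BOUNDS IN THEOREMS 5.1 AND 5.2

We may assume $T\ge4L$, since otherwise both bounds are trivial. Then $\eta H\le1/2$.

We use two standard facts. First, a matrix $A$ on $\mathcal G\times\mathcal G$ satisfies

$$\mathbb E_{f\sim\mu}|A(f,f)|\le\sqrt{\operatorname{rank}(A)\,\mathbb E_{f,g\sim\mu}A(f,g)^2}.\tag{3}$$

To see this, apply $\operatorname{tr}\le\sqrt{\operatorname{rank}}\,\|\cdot\|_F$ to the matrix $\operatorname{sign}(A(f,f))\sqrt{\mu(f)\mu(g)}A(f,g)$.

Second, if $\mu'\propto\mu e^{\phi}$ and $\phi\le1$, then $e^\phi\le1+\phi+\phi^2$ gives

$$\log\frac{\mu'(g^*)}{\mu(g^*)}\ge\phi(g^*)-\mu(\phi)-\mu(\phi^2).\tag{4}$$

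If only $\phi\le3$, the same holds with $2\mu(\phi^2)$.

### A.1 One block

Condition on the past and on the task, and drop the index $m$. In the Bilinear case, replace $b(g)$ by $V(g)-J(f)$, which does not change the update. In both cases $|b|\le H$, and (1) gives

$$\mathbb E\,b(g^*)=r:=V(g^*)-\mathbb E_{f\sim\mu}J(f)\ge0.$$

Let $e=\mathbb E[l\mid f,h]$, so that $e(g^*)=0$. Define

$$\rho=\mathbb E\,\mu(b),\qquad x=\mathbb E\|\widetilde e\|^2,\qquad v=\mathbb E\|\widetilde l-\widetilde e\|^2.$$

Note that $|l|\le2$ and that $u\mapsto\widetilde u$ is an orthogonal projection of $L^2(\mu)$.

**Lemma A.1.** *We have $\rho\le\sqrt{Dx}$. Moreover, $v\le4$ in the Bilinear case and $v\le\rho$ in the Bellman case.*

*Proof.* Under $\pi_f$ we have $\Gamma(f)=0$. In the Bilinear case, (1), Definition 3.1, (3) and Cauchy–Schwarz give

$$\rho=\mathbb E_f[V(f)-J(f)]\le\sum_h\mathbb E_f|\mathcal E_h(f,f)|\le H\sqrt{dx}.$$

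The bound $v\le4$ follows from $|l|\le2$.

In the Bellman case, (1) gives $H\widetilde l=\widetilde V-\widetilde\Gamma$. Let $A$ be the matrix whose row $f$ is $\widetilde e$. It is obtained by centering the rows of $H^{-1}\sum_h\mathcal E_h$, so its rank is at most $Hd$. Since $\mu(\widetilde V)=0$ and $\Gamma(f)=0$, we have $H\,\mathbb E_fA(f,f)=\mathbb E\mu(\Gamma)=\rho$. Now (3) gives $\rho\le H\sqrt{Hdx}$. Finally, $\widetilde V$ is deterministic, so $v\le\mathbb E\|\Gamma\|^2/H^2\le\rho$. ∎

**Lemma A.2.** *We have $\mathbb E[Z_1(g^*)+Z_2(g^*)]\le1/T$ and*

$$\mathbb E\,\mu(Z_1-3Z_1^2+Z_2-3Z_2^2)\ge\frac{\alpha x}4-\frac{54\alpha^2\iota v}{K}-\frac1T.$$

*Proof.* Fix $f$ and $h$. By Hoeffding's inequality, for every $g,t,i$,

$$\mathbb P(|\hat e_i(g)-e(g)|>\tau_t)\le2e^{-\iota/8}=1/T.\tag{5}$$

Call $g$ *large* if $|e(g)|>2\tau_K$, and let $x_+=\mu(e^2\mathbf 1_{\rm large})$.

For a large $g$, let $t\le K$ be the smallest power of two with $|e(g)|>2\tau_t$. Then $t\le8\iota/e(g)^2$. This $t$ is drawn with probability at least $1/(2t)$. In that case, (5) shows that $Z_1(g)=1/8$ with probability at least $1/2$. Since $1/8-3/64\ge1/16$,

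$$\mathbb E\,\mu(Z_1-3Z_1^2)\ge\frac{x_+}{512\,\iota}.\tag{6}$$

Next, let $\bar Y=\mathbb E[Y_1\mid t=K]$ and $\zeta=\mathbb E[\|Y_1-\hat e_1\|^2\mid t=K]$. If $g$ is not large, clipping occurs with probability at most $1/T$ and changes the value by at most 2. If $g$ is large, its mean squared clipping error is at most $\mathbb E\hat e_1(g)^2\le e(g)^2+4/K\le2e(g)^2$. Hence $\zeta\le2x_++4/T$. Jensen's inequality gives $\|\bar Y-e\|^2\le\zeta$.

The two halves are independent and $\mathbb P(t=K)=1/K$. Therefore

$$\mathbb E\,\mu(Z_2)=\alpha\big\|\widetilde{\bar Y}\big\|^2\ge\alpha\big(\|\widetilde e\|^2/2-\zeta\big).\tag{7}$$

Let $v_{f,h}$ be the conditional version of $v$. Since $Y_1^2\le9\iota/K$ when $t=K$,

$$3\,\mathbb E\,\mu(Z_2^2)\le27\alpha^2\iota\,\mathbb E\big[\|\widetilde Y_2\|^2\mid t=K\big]\le54\alpha^2\iota\big(\|\widetilde e\|^2+v_{f,h}/K+\zeta\big).\tag{8}$$

As $\alpha\le\alpha_0$, we have $54\alpha\iota\le1/4$ and $\frac54\alpha\zeta\le x_+/(512\iota)+1/T$. Combining (6)–(8) and averaging over $f,h$ proves the second claim.

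For $g^*$, (5) gives $\mathbb EZ_1(g^*)\le1/(8T)$ and $|\bar Y(g^*)|\le2/T$. Since $|\widetilde Y_2|\le4$, independence gives $\mathbb EZ_2(g^*)\le8\alpha/T$. This proves the first claim. ∎

**Lemma A.3.** *Let $\chi(K)=\eta D+(\eta D^2/K)^{1/(j-1)}$. Then*

$$r\le\frac1\eta\,\mathbb E\log\frac{\mu'(g^*)}{\mu(g^*)}+\frac2{\eta T}+O(\iota)\,\chi(K).$$

*Proof.* Since $|Z_2|\le18\alpha\iota$, the exponent $\phi=\eta b-Z_1-Z_2$ is at most 1. Also $\phi^2\le3(\eta^2H^2+Z_1^2+Z_2^2)$. By (4) and Lemma A.2,

$$\eta r\le\mathbb E\log\frac{\mu'(g^*)}{\mu(g^*)}+\frac2T+3\eta^2H^2+\Big[\eta\rho-\frac{\alpha x}4+\frac{54\alpha^2\iota v}K\Big].$$

We bound the bracket with Lemma A.1.

- In the Bilinear case, it is at most $\eta^2D/\alpha+216\alpha^2\iota/K$.
- In the Bellman case, $54\alpha^2\iota/K\le\eta$. The bracket is then at most $2\eta\sqrt{Dx}-\alpha x/4\le4\eta^2D/\alpha$.

Substituting the value of $\alpha$ gives $O(\iota)\,\eta\,\chi(K)$ in both cases. ∎

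The choice of $\eta$ ensures

$$\frac L{\eta T}+\chi(n)\le2\varepsilon_0,\qquad\text{where }\ \varepsilon_0=\sqrt{\frac{DL}T}+\Big(\frac{D^2L}{nT}\Big)^{1/j}.\tag{9}$$

### A.2 Regret

Within one task, each value of $n'$ starts at most one block, and $K>n'/4$. Hence $\sum_{\rm blocks}\chi(K)=O(T\chi(n))$ on every sample path. There are at most $T$ blocks, and the logarithms in Lemma A.3 telescope to at most $L$. By (9),

$$\mathbb E\sum_{\rm blocks}r=O(\iota T\varepsilon_0).$$

Given the past, the length of a block is independent of $f$. Including a possible leftover episode, its mean is at most $\log_2K+3$. Since $r\ge0$, we obtain $\mathrm{Reg}=O(\iota^2T\varepsilon_0)$. Substituting $D$ proves the upper bound in Theorem 5.2. ∎

### A.3 Risk

We use the same $K$ in every block, and return the hypothesis $\hat f$ sampled in a uniformly chosen block. Let $C_1$ be a large absolute constant.

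*Case $n\le C_1\log T$.* Run one block with $K=1$ in each task. The current $\mu$ is independent of the next task, so the risk is the expected average of $r$. There are $M=\widetilde\Omega(T)$ blocks, and $\chi(1)=\widetilde O(\chi(n))$. Lemma A.3 and (9) give risk $\widetilde O(\varepsilon_0)$.

*Case $n>C_1\log T$.* Let $K$ be the largest power of two not exceeding $n/(4\log_2T)$. Run $\lfloor T/(6\log_2T+12)\rfloor$ blocks, each in an independently and uniformly chosen task.

The number of episodes requested from one task is a sum of independent variables in $[0,2K]$, with mean at most $n/6$. By the Chernoff bound it exceeds $n$ with probability at most $2^{-n/(2K)}\le T^{-2}$. Aborting when a budget would be exceeded therefore adds at most $1/T$ to the risk, and we analyze the run without aborting.

Let $F(g)$ be the population suboptimality of $g$, and $\hat F(g)$ its average over the $M$ tasks. Lemma A.3 and (9) give $\mathbb E\hat F(\hat f)=\widetilde O(\varepsilon_0)$. Any variable $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Hence

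$$\mathbb E\sum_g\exp\big(M(F(g)/2-\hat F(g))\big)\le|\mathcal G|.$$

Jensen's inequality now gives $\mathbb EF(\hat f)\le2\,\mathbb E\hat F(\hat f)+2L/M$.

It remains to simplify $\varepsilon_0$. We may assume $L\le M$, as otherwise $\mathcal R=1$. Then

$$\sqrt{\frac{dL}T}=\Big(\frac LM\Big)^{1/4}\Big(\frac{d^2L}{Mn^2}\Big)^{1/4}\le\frac LM+\Big(\frac{d^2L}{Mn^2}\Big)^{1/j}.$$

For $j=3$ this is the weighted AM–GM inequality, and for $j=4$ it follows from $L\le M$. This proves the upper bound in Theorem 5.1. ∎

## B UPPER BOUND IN THEOREM 5.4

We may assume $\eta\le1$, as the bound is otherwise trivial. Condition on the past, and let $\omega=4\eta^2H^2(d+1)$.

Up to row signs, $\Pi_h^\psi$ is the kernel of the orthogonal projection of $L^2(\mu)$ onto the span of the coordinates of $\psi_{m,h}$. Thus $\mathbb E_{f,g\sim\mu}\Pi_h^\psi(f,g)^2\le d+1$. By Jensen's inequality,

$$\mathbb E\mu(U_1^2)\le\omega,\qquad \mathbb EU_2(\psi)^2\le\omega\ \text{ for all }\psi,\qquad \mu(b^2)\le\mu(b)\le\omega.$$

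We also use $|[z]-z|\le z^2$. Let $\bar U=\mathbb E\mu(U_1)=\mathbb E\nu(U_2)$.

Since $\mathcal E_h(f,g^*)=0$, we have $\mathbb EU_1(g^*)=0$. The mean of its clipped version is therefore at most $\min\{1,\mathbb EU_1(g^*)^2\}\le b(g^*)$. The exponent in the update of $\mu$ is at most 3, so (4) gives

$$\mathbb E\log\frac{\mu'(g^*)}{\mu(g^*)}\ge\eta\big(V(g^*)-\mu(V)\big)+\bar U-O(\omega).$$

For $\psi^*$, the projection fixes the rows or the columns of $A_h$. In either case, cyclicity of the trace gives

$$\mathbb E_{f,g}\big[\Pi_h^{\psi^*}(f,g)\,\mathcal E_h(f,g)\big]=\mathbb E_fA_h(f,f).$$

Hence $\mathbb EU_2(\psi^*)\ge\eta\,\mu(V-J)$. Applying (4) to $\nu$ gives

$$\mathbb E\log\frac{\nu'(\psi^*)}{\nu(\psi^*)}\ge\eta\,\mu(V-J)-\bar U-O(\omega).$$

Add the two inequalities and sum over episodes. The result is $\mathrm{Reg}\le(L+\log|\Psi|)/\eta+O(\eta H^2dT)$, which proves the claim. ∎

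## C LOWER BOUNDS

### C.1 Four families of tasks

Let $N=100T$ and $\kappa=\sqrt{6\log N/d}$. By (2), $\kappa\le1/2$. Fix unit vectors $u_1,\dots,u_N\in\mathbb R^d$ with $|\langle u_a,u_g\rangle|\le\kappa$ for $a\ne g$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Take $\mathcal G=[N]$, a uniform $g^*$, and $\Delta\in(0,1/8]$. Each task independently draws hidden signs $\sigma,\sigma'\in\{\pm1\}^N$. Define

$$\theta(a,g)=\sigma'_a\sigma_g\langle u_a,u_g\rangle.$$

The first action is some $a\in[N]$. It has one of two outcomes.

- With probability $p$, a **hint** occurs. Bits $z_g\in\{\pm1\}$ with means $\lambda\sigma_g$ are drawn, and the next state records $a$ and $(\sigma'_az_g)_{g}$.
- Otherwise, a **test** occurs. The next state records a bit $\xi\in\{\pm1\}$ with mean $\beta\,\theta(a,g^*)$.

| Family | Signs | Hint bits | $p$ | $\lambda$ | $\beta$ |
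|---|---|---|---|---|---|
| I | $\sigma$ uniform, $\sigma'=\sigma$ | independent | $2\Delta$ | $2\kappa$ | $4\Delta/(1-2\Delta)$ |
| II | $\sigma$ uniform, $\sigma'=\sigma$ | independent | $1/2$ | $2\Delta\kappa$ | $2\Delta$ |
| III | all $\sigma_g$ equal one uniform sign, $\sigma'\equiv1$ | all equal | $1/2$ | $2\Delta$ | $2\Delta$ |

Family 0 is Family I with $\sigma=\sigma'\equiv1$. We complete each family so that

$$\mathcal E_1(f,g)=\Delta\big(\theta(f,g)-\theta(f,g^*)\big).\tag{10}$$

This is the required bilinear form, with $W(g)=u_g\sigma_g$ and $X(f)=\Delta\sigma'_fu_f$. It has $k=1$, with the known representation $B(g)=u_g$. Longer horizons are obtained by adding idle steps.

**Families 0 and I (Bellman rank, two steps).** The first reward is $1/4$ after a hint and $(1+\xi)/4$ after a test. The second state determines numbers $y_g\in[0,1/2]$. After a test they are all zero. After a hint, $y_a=0$ and

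$$y_g=\tfrac14\big(1-\sigma'_az_g\langle u_a,u_g\rangle/\kappa\big)\qquad(g\ne a).$$

The second action $a'\in\{0,\dots,N\}$ earns $y_{g^*}\mathbf 1\{a'=g^*\}$. The hypotheses are

$$Q_{1,g}(a)=\tfrac14+\tfrac\Delta2+\tfrac\Delta2\mathbf 1\{a=g\},\qquad Q_{2,g}(s_2,a')=y_g\mathbf 1\{a'=g\}.$$

Direct calculation gives

$$\mathbb Er_1=\tfrac14+\Delta\theta(a,g^*),\qquad \mathbb Ey_g=\Delta\big(\tfrac12-\theta(a,g)\big)+\tfrac\Delta2\mathbf 1\{a=g\}.$$

So the first-step Bellman error of $g$ at action $a$ is $\Delta(\theta(a,g)-\theta(a,g^*))$. This proves both realizability and (10). Under $\pi_f$ we have $y_f=0$, so the second action is 0 and $\mathcal E_2=0$. The Bellman rank is thus at most $d$.

**Families II and III (Bilinear, one step).** The reward is $\frac\Delta2\mathbf 1\{a=g^*\}$, and $Q_{1,g}(a)=\frac\Delta2\mathbf 1\{a=g\}$. After a test, set $l(g)=-\xi$. After a hint:

- in Family II, set $l(a)=2\Delta$ and $l(g)=\sigma'_az_g\langle u_a,u_g\rangle/\kappa$ for $g\ne a$;
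- in Family III, set $l(g)=z_g\langle u_a,u_g\rangle$ for all $g$.

Then $|l|\le1$ and (10) holds. For $f\ne g^*$ we have $|\mathcal E_1(f,f)|\ge\Delta(1-\kappa)\ge\Delta/2$, as Definition 3.1 requires.

In every family, a first action other than $g^*$ loses at least $\Delta/2$.

### C.2 The information bound

Let $q_1=\beta^2\kappa^2$ and $q_2=p\lambda^2$.

**Lemma C.1.** *Suppose the number of available tasks is at most $M$, is independent of the hidden variables, and has mean at most $T'/n$. A learner plays at most $n$ episodes in each task, in any order, and then names one more action. Assume*

$$T'(n-1)\,q_1(q_1+q_2)\le\tfrac1{100}\ \ \text{(Families I–III)},\qquad T'q_1\le\tfrac1{50}\ \ \text{(Family 0)}.$$

*Then the learner ever uses action $g^*$ with probability at most $1/4$.*

*Proof.* Let $E_g$ be the event that action $g$ is used at some step. Let $\mathbb P_0$ be the process in which all test bits are fair and the rewards containing a factor $\mathbf 1\{\cdot=g^*\}$ are zero. It does not depend on $g^*$, and $\sum_g\mathbb P_0(E_g)\le2T+1$.

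Fix $g$, and let $\mathbb P_g$ be the true process given $g^*=g$. Stop both processes as soon as action $g$ is chosen. At the start, add the following to the record:

- which of the potential episodes are hints;
- all hint bits;
- all signs $\sigma'_a$ with $a\ne g$.

This information has the same law in both processes. Before stopping, every observation is a function of it, the actions and the test bits. So only the test bits contribute to the relative entropy.

A bit with mean $c$ has relative entropy at most $c^2$ with respect to a fair bit. Let $w$ be the posterior mean, under $\mathbb P_g$, of the current task's sign $\sigma_g$ just before a test. That test contributes at most $q_1w^2$. For Family 0, this already gives $\mathrm{KL}(\mathbb P_g\|\mathbb P_0)\le T'q_1$.

For Families I–III, condition on the pattern of hints, and suppose the current task has $i$ hints. Before the test, only $i$ hint bits and at most $n-1$ test bits have conditional laws that depend on $\sigma_g$. By the chain rule, the record carries at most $i\lambda^2+(n-1)q_1$ nats about $\sigma_g$. Since $\sigma_g$ is uniform, Pinsker's inequality gives

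$$\mathbb Ew^2\le2\big(i\lambda^2+(n-1)q_1\big).$$

Given that a particular episode is a test, $i$ has mean $(n-1)p$. Summing over episodes,

$$\mathrm{KL}(\mathbb P_g\|\mathbb P_0)\le2T'(n-1)\,q_1(q_1+q_2).$$

In all cases the relative entropy is at most $1/50$. Hence $\mathbb P_g(E_g)\le\mathbb P_0(E_g)+1/10$. Averaging over $g$ gives at most $(2T+1)/N+1/10\le1/4$. ∎

### C.3 Lower bounds in Theorems 5.1 and 5.2

Let $G=\lfloor L/\log N\rfloor$. By (2), $1\le G\le M$. Take $G$ independent copies of a family, called groups, and let $\mathcal G=[N]^G$. The description of a task names its group, and only that coordinate of a hypothesis is used. The rank of each task is unchanged. Lemma C.1 applies to each group, because the other groups can be simulated by the learner's internal randomness.

Put $T'=T/G$. The table gives values of $\Delta$ that satisfy the lemma, up to logarithmic factors and truncation at $1/8$.

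| Family | Order of $q_1$ | Order of $q_1+q_2$ | Admissible $\Delta$ |
|---|---|---|---|
| 0 | $\Delta^2\kappa^2$ | not needed | $(dL/T)^{1/2}$ |
| I | $\Delta^2\kappa^2$ | $\Delta\kappa^2$ | $(d^2L/(T(n-1)))^{1/3}$ |
| II | $\Delta^2\kappa^2$ | $\Delta^2\kappa^2$ | $(d^2L/(T(n-1)))^{1/4}$ |
| III | $\Delta^2\kappa^2$ | $\Delta^2$ | $(dL/(T(n-1)))^{1/4}$ |

*Regret.* Give each group $\lfloor M/G\rfloor$ tasks, and let the remaining tasks be trivial, with all rewards and predicted values zero. The groups contain at least $T/2$ episodes, so $\mathrm{Reg}\ge\frac34\cdot\frac\Delta2\cdot\frac T2$. Families 0 and I prove the Bellman case of Theorem 5.2. Families 0 and II prove the Bilinear case.

*Risk.* Let a task consist of a uniform group and fresh signs. Each group receives $M/G$ training tasks in expectation. Treat the first action in the unseen task as the additional action in Lemma C.1. Then $\mathrm{Risk}\ge\frac34\cdot\frac\Delta2$, so Families I and II give the second term of $\mathcal R$.

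For the first term, use Family 0 with $\Delta=1/8$. Give each group probability $1/(4M)$, and put the remaining mass on a trivial task. A given group is absent from training with probability at least $3/4$. In that case the learner guesses its optimal action with probability $1/N$. Hence $\mathrm{Risk}=\Omega(G/M)=\widetilde\Omega(L/M)$. ∎

### C.4 Lower bound in Theorem 5.4

Family 0 has known features, so it gives the term $\sqrt{dTL}$ with $|\Psi|=1$. This proves the claim when $\ell=O(L)$. For larger $\ell$ we use Family III, and replace the uniform prior on signs by a prior with small support.

Consider one group, which has $T_1\le T/G$ episodes. Let $\boldsymbol\sigma$ list its signs, one per task. A transcript that avoids action $g$ has zero rewards under $g^*=g$. It consists of $T_1$ records, each giving a task, an action, an outcome type and a bit. There are at most $(4NM)^{T_1}$ such transcripts.

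Let $\mathbb Q$ be the process with fair bits and zero rewards. On these transcripts, the likelihood ratio of $(g,\boldsymbol\sigma)$ with respect to $\mathbb Q$ is

$$\Lambda=\prod_{t\le T_1}(1+c_t\xi_t).$$

Here $\xi_t$ is the observed bit and $c_t$ is its conditional mean, so $|c_t|\le2\Delta$. As a function of the transcript, $\Lambda$ does not depend on the learner. For every learner, $\mathbb E_{\mathbb Q}[\Lambda^2\mathbf 1_{E_g^c}]\le e^{4\Delta^2T_1}$. With $\Lambda_0=8e^{4\Delta^2T_1}$, it follows that

$$\mathbb E_{\mathbb Q}\big[(\Lambda-\Lambda_0)_+\mathbf 1_{E_g^c}\big]\le1/8.\tag{11}$$

Draw $S$ independent uniform sign sequences. Fix $g$ and a transcript. By Hoeffding's inequality, the sample average of $\min\{\Lambda,\Lambda_0\}$ falls more than $1/8$ below its mean with probability at most $\exp(-S/(32\Lambda_0^2))$. A union bound therefore gives one sample that works for all $g$ and all transcripts, with

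$$\log S\le8\Delta^2T_1+O(\log N).$$

Use the uniform prior on this sample. Integrating over $\mathbb Q$ and applying (11) and Lemma C.1, every learner avoids $g^*$ with probability at least $\frac34-\frac18-\frac18=\frac12$.

Do this independently in each group. The regret is then $\Omega(\Delta T)$, and there are at most $S^G$ possible sign sequences. Each sequence specifies the features $W$, with $\varsigma$ equal to the sign of the task. The sequences thus form a valid class with

$$\log|\Psi|\le8\Delta^2T+O(L).$$

This is at most $\ell$ when $\Delta^2\le\ell/(16T)$ and $\ell/L$ exceeds an absolute constant. Taking the largest $\Delta$ that also satisfies the condition for Family III proves the theorem. ∎
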